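\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,geometry,natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\algname}{\texttt{CAR}}
\newcommand{\sweep}{\texttt{SWEEP}}

\title{Agnostically Learning Decision Tree Distributions and Mixtures\\ in Polynomial Time using Weight Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the approximation of a distribution over $d$ binary attributes that is accessible through \emph{weight queries}. Barak and Sabato showed how to compete with the best $K$-cell pruning of one given hierarchical tree, under an assumption on that tree. We ask whether an efficient algorithm can compete with all attribute trees at once, with no assumption on the target.

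We give an algorithm that runs in time $\poly(d,K,1/\epsilon)$ and returns a distribution within total variation distance $\opt+\epsilon$ of the target, where $\opt$ is the distance of the best decision tree distribution with $K$ leaves. The same guarantee holds against histograms with $K$ boxes in any dimension, mixtures of $K$ product distributions, and mixtures of Markov chains or of deterministic finite-state sources. Earlier polynomial-time query algorithms for these classes assume that the target belongs to the class. The main observation is that the overlap of two distributions is an average of inner products between their complex powers, and that these powers have a low rank for the components of all these models.
\end{abstract}

\section{Introduction}\label{sec:intro}

A distribution is often available only as a service that reports probabilities. A database returns the number of records that match a description, and a trained model returns the probability that it assigns to a string. One would like to use a limited number of such queries to build a small, self-contained approximation of the distribution.

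\citet{BS21} formalized this task using \emph{weight queries}. Their algorithm receives a hierarchical tree over the examples, and can ask for the target weight of a leaf or of an internal node. It returns a pruning of the tree into $K$ cells. Its error is within a factor $O(1+\log K/\log(1/q))$ of the best pruning, provided that every split reduces the discrepancy by a factor $q<1$. They proposed relaxing this assumption and moving beyond a single hierarchical tree as future work.

The dependence on a given tree is a serious restriction. Suppose that the examples are census profiles with $d$ attributes. The population may be well described by a few groups, each defined by a conjunction of attributes. However, a tree that splits on the wrong attributes has no good small pruning, and finding the right attributes is most of the problem. Moreover, no real population is exactly uniform on a few groups. We would thus like to do as well as the best partition of \emph{any} attribute tree, on a target that may be far from all of them.

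\textbf{Main results:} We show that this is possible in polynomial time, with an approximation factor of $1$. For every target distribution on $\{0,1\}^d$, our algorithm runs in time $\poly(d,K,1/\epsilon)$ and returns a distribution whose total variation distance from the target is at most $\opt+\epsilon$ (Theorem~\ref{thm:main}). Here $\opt$ is the distance of the target from a class which includes
\begin{itemize}
\item all decision tree distributions with $K$ leaves, of any depth;
\item all mixtures of $K$ product distributions;
\item all mixtures of $K$ deterministic finite-state sources with $K$ states.
\end{itemize}
Multidimensional histograms and mixtures of Markov chains follow by a binary encoding. For hidden Markov models with $K$ states, we get the same error in time $(d/\epsilon)^{O(K)}$.

Any one of three types of access suffices: weight queries on one fixed tree, random examples together with weight queries of single examples, or conditional samples. The output can be sampled and evaluated without further queries. It is not itself a partition into $K$ cells, so the algorithm is improper.

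\subsection*{Related work}

Given only random examples, none of the classes above is known to be learnable in polynomial time, even if the target belongs to the class. \citet{FOS08} learn mixtures of $K$ product distributions in time $(d/\epsilon)^{O(K^3)}$, and \citet{CM19} prove a $d^{\Omega(\sqrt K)}$ statistical query lower bound. \citet{KMRRSS94} show that finite-state sources encode noisy parities. \citet{DLS18} learn histograms agnostically when the dimension is fixed. In addition, random examples cannot give an approximation factor below $2$ unless their number is polynomial in the size of the domain, even for histograms with two intervals \citep{CDSS14}.

Queries remove the computational obstacle for targets in the class. \citet{BLMT23} learn decision tree distributions of depth $D$ from subcube conditional samples in time $\poly(d)\cdot(D/\epsilon)^{O(D)}$, and their output is a tree. \citet{BBBKV00} learn weighted automata from value and equivalence queries. \citet{MKKZ23} learn hidden Markov models from exact conditional probabilities, and \citet{LM25} learn all low-rank distributions from conditional samples. The last two algorithms run in polynomial time, and their classes include decision tree distributions and mixtures of products. However, they give no guarantee for a target at a constant distance from the class. We are not aware of a previous $\poly(d,K,1/\epsilon)$-time algorithm with error $O(\opt)+\epsilon$, even for decision tree distributions.

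For Boolean functions under the uniform distribution, the corresponding step from targets in the class \citep{KM93} to arbitrary targets was taken by \citet{GKK08}. Their method uses the uniform distribution as a reference measure. In our problem no reference measure is given, and the target may lie on an exponentially small part of the domain.

We use several known ideas. The sweep of Lemma~\ref{lem:sweep} is the tensor-train construction of \citet{Ose11} and \citet{CPF10}, which \citet{BBK25} used for improper agnostic learning of matrix product states from copies of a quantum state. We implement it using length-squared sampling, in the style of \citet{FKV04}, \citet{VdN11} and \citet{Tan19}. The identity in Lemma~\ref{lem:power} is the known feature map of the intersection kernel \citep[see][]{VZ12}. The last stage of the algorithm is the method of \citet{FW56}, used as in distribution-specific agnostic boosting \citep{KK09,Fel10}. The new ingredient is that this feature map preserves low rank. This allows us to truncate an unknown competitor at a learned reference measure and still detect it.

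\section{Setting and Notations}\label{sec:setting}

The set of examples is $\cX=\{0,1\}^d$, and the target $w^*$ is an arbitrary distribution on $\cX$. For $f,h:\cX\to\C$, denote $\ip{f}{h}:=\sum_x f(x)\overline{h(x)}$ and $\|f\|:=\ip{f}{f}^{1/2}$. The adjoint of a matrix $F$ is $F^\dagger$. For a real $z$, let $z_+:=\max(z,0)$ and $z_-:=\max(-z,0)$, and let $\clip_I(z)$ be the point of the interval $I$ closest to $z$. Operations on functions are pointwise. The total variation distance between two distributions is
\[
\dist(w_1,w_2):=\frac12\|w_1-w_2\|_1=1-\sum_x\min(w_1(x),w_2(x)).
\]
We call the last sum the \emph{overlap} of $w_1$ and $w_2$.

A \emph{basic weight query} returns $w^*(x)$ for a given $x\in\cX$. A \emph{higher-order query} returns the total weight of the examples that start with a given prefix. These are the queries of \citet{BS21} for the tree that reads the attributes in a fixed order. Basic queries alone do not suffice, since they cannot locate a point mass. We use higher-order queries only to draw examples from $w^*$, one bit at a time, at a cost of $d$ queries per example. Running times are measured in the real-number model, with unit-cost elementary functions and uniform random numbers.

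For $t\in\{0,\ldots,d\}$, write $x=(y,z)$, where $y$ consists of the first $t$ bits. Let $f^{[t]}$ be the matrix with entries $f(y,z)$. The \emph{cut rank} of $f$ is $\max_t \mathrm{rank}(f^{[t]})$. We compete with the following class.

\begin{definition}[Width]\label{def:width}
A function $q:\cX\to[0,\infty)$ has \emph{width} $K$ if for every $t$, the matrix $q^{[t]}$ is a sum of at most $K$ non-negative rank-one matrices with pairwise disjoint supports. Let $\cQ_K$ be the set of mixtures $\sum_{k=1}^K\lambda_kq_k$ of distributions $q_k$ of width $K$, and let $\opt_K:=\inf_{q\in\cQ_K}\dist(w^*,q)$.
\end{definition}

A product distribution has width $1$. A decision tree distribution with $K$ leaves is constant on each of $K$ disjoint subcubes. It thus has width $K$, regardless of the order in which the tree reads the attributes. Further examples are given in Section~\ref{sec:apps}. Note that the components of a mixture may overlap arbitrarily.

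A function is \emph{explicit} if the algorithm holds a description from which it can be evaluated in polynomial time without queries. For an explicit unit vector $h$, we also require that the distribution $|h|^2$ can be sampled in this way.

\section{Estimating the Overlap}\label{sec:overlap}

A natural approach to our problem is to pass over the attributes in order, and to replace the matrix at each cut by a low-rank approximation. If each replacement is charged its $\ell_1$ error, the resulting bound is of order $d\cdot\opt_K$ at best. We therefore use a different measure of progress. We allow a step to discard a large part of the target, as long as that part is nearly orthogonal to every competitor.

This requires expressing the overlap through inner products. For $a>0$ and a real $s$, define $\phi_s(a):=a^{1/2+is}$, and set $\phi_s(0):=0$. Let $\sigma$ be the Cauchy distribution with density $\frac{2}{\pi(1+4s^2)}$.

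\begin{lemma}\label{lem:power}
For all $a,b\geq0$, we have $\min(a,b)=\E_{s\sim\sigma}[\phi_s(a)\overline{\phi_s(b)}]$. In addition, if $q$ has width $K$, then for every $s$ the function $\phi_s(q)$ has cut rank at most $K$, and $\|\phi_s(q)\|^2=\|q\|_1$.
\end{lemma}
\begin{proof}
The identity is trivial if $ab=0$. Otherwise, since $\E_{s\sim\sigma}[e^{isu}]=e^{-|u|/2}$, the expectation equals $\sqrt{ab}\cdot e^{-|\ln a-\ln b|/2}=\min(a,b)$.

For the second part, write $q(y,z)=\sum_j a_j(y)b_j(z)$ as in Definition~\ref{def:width}, with $a_j,b_j\ge0$. At each point at most one term is non-zero, and $\phi_s$ is multiplicative. Hence $\phi_s(q(y,z))=\sum_j\phi_s(a_j(y))\phi_s(b_j(z))$. Lastly, $|\phi_s(q)|^2=q$.
\end{proof}

It thus suffices to detect correlation with functions of a low cut rank. The matrices $f^{[t]}$ are exponentially large, but the next lemma gives an estimator for their quadratic forms whose variance is at most $1$.

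\begin{lemma}\label{lem:gram}
Let $\mu$ be a distribution on $\cX$, let $f:\cX\to\C$ satisfy $|f|^2\leq\mu$, and let $F:=f^{[t]}$. Let $u,u'$ be unit vectors indexed by $\{0,1\}^t$. Draw $(y,z)\sim\mu$ and $y'\sim|u'|^2$ independently, and define
\[
Y:=\frac{\overline{u(y)}\,f(y,z)\,\overline{f(y',z)}}{\mu(y,z)\,\overline{u'(y')}}.
\]
Then $\E[Y]=u^\dagger FF^\dagger u'$ and $\E[|Y|^2]\leq1$.
\end{lemma}
\begin{proof}
The triple $(y,z,y')$ has probability $\mu(y,z)|u'(y')|^2$. Therefore,
\[
\E[Y]=\sum_{y,z,y'}\overline{u(y)}f(y,z)\overline{f(y',z)}u'(y')=u^\dagger FF^\dagger u',
\]
where triples of probability zero contribute nothing to the sum. Summing over triples of positive probability,
\[
\E[|Y|^2]=\sum_{y,z,y'}|u(y)|^2\,\frac{|f(y,z)|^2}{\mu(y,z)}\,|f(y',z)|^2\leq\|u\|^2\|f\|^2\leq1.\qedhere
\]
\end{proof}

The following lemma uses this estimator to find an explicit vector which is almost as correlated with $f$ as any vector of a low cut rank. It assumes nothing about the rank of $f$.

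\begin{lemma}\label{lem:sweep}
Let $\gamma,\delta\in(0,1)$. Suppose that $|f|^2\leq\mu$, that $f$ and $\mu$ can be evaluated, and that $\mu$ can be sampled. There is a procedure $\sweep(f,\mu,\gamma)$ which uses $\poly(d,K,1/\gamma,\log(1/\delta))$ operations, evaluations and samples, and returns an explicit unit vector $h$, described by $\poly(d,K,1/\gamma)$ numbers. With a probability at least $1-\delta$,
\[
|\ip{f}{h}|\geq|\ip{f}{\psi}|-\gamma\qquad\text{for all $\psi$ with $\|\psi\|\leq1$ and cut rank at most $K$.}
\]
\end{lemma}
\begin{proof}
Let $M:=\lceil3Kd^2/\gamma^2\rceil$. The procedure builds subspaces $U_t$ of functions on $\{0,1\}^t$, each of dimension at most $M$ and with an orthonormal basis. It starts with $U_0:=\C$. For $t=1,\ldots,d$, let $V_t:=U_{t-1}\otimes\C^2$, with the product basis, and let $G_t$ be the matrix of the form $(u,u')\mapsto u^\dagger f^{[t]}(f^{[t]})^\dagger u'$ on $V_t$. It is positive semidefinite, and its trace is at most $\|f\|^2\le1$.

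The procedure computes a Hermitian matrix $\hat G_t$ with $\|\hat G_t-G_t\|_{\mathrm{op}}\leq1/M$. If $t<d$, it lets $U_t$ be the span of the top $M$ eigenvectors of $\hat G_t$, or all of $V_t$ if $\dim V_t\leq M$. If $t=d$, it returns a top unit eigenvector $h\in V_d$.

\textbf{Claim 1}: The procedure can be implemented within the stated bounds, and $h$ is explicit.

\textbf{Proof of Claim 1}: Store the basis of $U_t$ by its coordinates in $V_t$. Given the coordinates of $u\in V_t$, the two slices $u(\cdot,0),u(\cdot,1)$ lie in $U_{t-1}$. Their norms are read off the coordinates, and their coordinates in $V_{t-1}$ are obtained by a matrix-vector product. To evaluate $u$, pass to the slice given by the last bit and repeat. To sample from $|u|^2/\|u\|^2$, choose the last bit $b$ with probability $\|u(\cdot,b)\|^2/\|u\|^2$ and repeat. Both take $O(dM^2)$ operations, and neither accesses $f$ or $\mu$.

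Lemma~\ref{lem:gram} can thus be applied to each of the at most $4M^2$ entries of $G_t$. A median of means of $O(M^4\log(dM/\delta))$ draws, applied to the real and imaginary parts, estimates an entry to within $1/(4M^2)$. By a union bound, this holds for all entries and all $t$ with a probability at least $1-\delta$. The Hermitian part of the estimate is then within $1/(2M)$ of $G_t$ in operator norm. Diagonalizing it numerically to accuracy $1/(2M)$ gives $\hat G_t$ and its eigenvectors.

\textbf{Claim 2}: If $\|\hat G_t-G_t\|_{\mathrm{op}}\leq1/M$ for all $t$, then $h$ satisfies the required inequality.

\textbf{Proof of Claim 2}: Denote by $P_U$ the orthogonal projection onto $U$. For $0\le t<d$, let $f_t:=(P_{U_t}\otimes I)f$. Then $f_0=f$, and $f_{t-1}=(P_{V_t}\otimes I)f$. Fix $1\le t<d$, and let $u\in V_t$ be a unit vector orthogonal to $U_t$. Denoting the $j$'th largest eigenvalue by $\mathrm{eig}_j$, Weyl's inequality and the bound on the trace give
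\[
\|(f^{[t]})^\dagger u\|^2=u^\dagger G_tu\leq\mathrm{eig}_{M+1}(\hat G_t)+\frac1M\leq\mathrm{eig}_{M+1}(G_t)+\frac2M\leq\frac3M.
\]
Hence the matrix $(f_{t-1}-f_t)^{[t]}=(P_{V_t}-P_{U_t})f^{[t]}$ has operator norm at most $\sqrt{3/M}$. The matrix $\psi^{[t]}$ has rank at most $K$ and Frobenius norm at most $1$, so its nuclear norm is at most $\sqrt K$. Therefore $|\ip{f_{t-1}-f_t}{\psi}|\leq\sqrt{3K/M}$. Summing over $t$,
\[
\|f_{d-1}\|\geq|\ip{f_{d-1}}{\psi}|\geq|\ip{f}{\psi}|-(d-1)\sqrt{3K/M}.
\]
Lastly, $f^{[d]}$ is a single column, so the top eigenvalue of $G_d$ is $\|P_{V_d}f\|^2=\|f_{d-1}\|^2$. It follows that $|\ip{f}{h}|^2=h^\dagger G_dh\geq\|f_{d-1}\|^2-2/M$, and so $|\ip{f}{h}|\geq\|f_{d-1}\|-\sqrt{2/M}$. The total loss is at most $d\sqrt{3K/M}\leq\gamma$.
\end{proof}

\section{Main result: the \algname\ algorithm}\label{sec:main}

The \algname\ (Cover And Reweight) algorithm is listed in Alg.~\ref{alg:main}. Its inputs are $K$, an accuracy $\epsilon\in(0,1)$ and a confidence $\delta\in(0,1)$. It works in two stages.

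The first stage finds a reference measure. It repeatedly applies \sweep\ to the part of the target that is not yet covered, and averages the resulting distributions into an explicit distribution $\nu$. For a polynomially bounded $\Lambda$, we will have $w^*\leq\Lambda\nu$ outside a set on which no competitor has a noticeable overlap with $w^*$. The target may have a large weight on this set, but every competitor loses that weight as well.

The second stage reweights $\nu$. Below, $\E_\nu$ denotes expectation under $\nu$, and ratios with denominator $\nu$ are set to zero outside its support. Let $\eta:=\epsilon/9$ and $\rho:=\min(w^*/\nu,\Lambda)$. We seek an explicit $g$ which has a large overlap with $\rho$ and a mean of about $1$ at most. To this end, we use the convex loss
\begin{equation}\label{eq:loss}
\cL(g):=\E_\nu[H(\rho-g)]+H(\E_\nu[g]-1),\qquad\text{where } H(z):=\eta\ln(1+e^{z/\eta}).
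\end{equation}
The function $H$ is a smooth version of $z_+$. It satisfies
\begin{equation}\label{eq:H}
z_+\leq H(z)\leq z_++\eta,\qquad0\leq H'\leq1,\qquad0\leq H''\leq1/(4\eta).
\end{equation}
The gradient of $\cL$ in $L^2(\nu)$ is the function
\[
\nabla_g:=H'(\E_\nu[g]-1)-H'(\rho-g),
\]
which takes values in $[-1,1]$. Evaluating it requires a weight query, so it cannot be added to the explicit function $g$. Instead, \algname\ multiplies the gradient by a random complex power of $\nu$, and uses \sweep\ to find an explicit direction that is correlated with it.

The parameters of the two stages are
\begin{align*}
&\gamma_1:=\frac{\eta}{\sqrt K},\quad\theta:=\frac{\gamma_1^2}{16},\quad J:=\lfloor1/\theta\rfloor+1,\quad\Lambda:=\frac J\theta,\\
&\gamma_2:=\frac{\eta}{K\Lambda},\quad\beta:=\frac{\gamma_2^2}{144},\quad\alpha:=\eta^2\beta^2,\quad N:=\Big\lceil\frac{\ln(2/\eta)}{\alpha}\Big\rceil,\quad R:=\Big\lceil\frac{2\ln(2N/\delta)}{\gamma_2}\Big\rceil.
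\end{align*}
Expectations under $\nu$ are estimated by sample means. Each call to \sweep\ and each estimate is run with failure probability $\delta/(2J+12NR)$.

\begin{algorithm}[t]
\caption{\algname: Agnostic approximation of a target by covering and reweighting}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $K\geq1$; $\epsilon,\delta\in(0,1)$; basic weight queries and random examples of $w^*$.
\STATE $\triangleright$ \emph{Cover the target}
\STATE $B_0\leftarrow\cX$.
\FOR{$j=1,\ldots,J$}
\STATE $h_j\leftarrow\sweep(\sqrt{w^*}\cdot\mathbf 1_{B_{j-1}},\,w^*,\,\gamma_1/2)$.
\STATE Let $B_j$ denote the set $\{x\in B_{j-1}:|h_j(x)|^2<\theta w^*(x)\}$.
\ENDFOR
\STATE $\nu\leftarrow\frac1J\sum_{j=1}^J|h_j|^2$; $g\leftarrow0$.
\STATE $\triangleright$ \emph{Reweight the cover}
\FOR{$N$ iterations}
\STATE Compute an estimate $\hat m$ of $\E_\nu[g]$ to within $4\eta\beta$. Let $D:=H'(\hat m-1)-H'(\rho-g)$.
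\FOR{$R$ independent draws $s\sim\sigma$}
\STATE $h\leftarrow\sweep(D\cdot\phi_s(\nu),\,\nu,\,\gamma_2/4)$; $\zeta\leftarrow\phi_s(\nu)\overline h/\nu$.
\STATE Form the four candidates $\clip_{[-1,1]}\big(\frac{\gamma_2}{3}\mathrm{Re}(\omega\zeta)\big)$, for $\omega\in\{1,-1,i,-i\}$.
\ENDFOR
\STATE For each candidate $v$ of this iteration, estimate $\E_\nu[Dv]$ to within $\beta$.
\STATE Select a candidate $v$ whose estimate is at least $3\beta$. If there is none, set $v\leftarrow0$.
\STATE $g\leftarrow(1-\alpha)g-\alpha v/\beta$.
\ENDFOR
\STATE $\bar g\leftarrow\clip_{[\eta,\Lambda]}(g)$. Return $(\nu,\bar g)$, which represents the distribution $\hat w:=\nu\bar g/\E_\nu[\bar g]$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $w^*$ be any distribution on $\{0,1\}^d$, and let $\hat w$ be the output of \algname\ on the inputs $K,\epsilon,\delta$. Then:
\begin{itemize}
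\item With a probability at least $1-\delta$,
\[
\dist(w^*,\hat w)\leq\opt_K+\epsilon.
\]
\item The running time, and the numbers of basic weight queries and of random examples, are at most $\poly(d,K,1/\epsilon,\log(1/\delta))$. Each random example can be replaced by $d$ higher-order queries.
\item The output is described by $\poly(d,K,1/\epsilon)$ numbers. Without further queries, $\hat w$ can be sampled in expected time $\poly(d,K,1/\epsilon)$, and evaluated in the same time up to its normalizing constant.
\end{itemize}
\end{theorem}

The normalizing constant is the mean of the explicit function $\bar g$, which takes values in $[\eta,\Lambda]$. It can thus be estimated to any inverse-polynomial relative error without queries.

\section{Analysis}\label{sec:analysis}

We now prove Theorem~\ref{thm:main}. Let $E_0$ be the event that all the calls to \sweep\ satisfy the guarantee of Lemma~\ref{lem:sweep}, and that all the estimates have their stated accuracy. There are at most $J+6NR$ calls and estimates, so $E_0$ has a probability at least $1-\delta/2$.

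Fix a competitor $q=\sum_{k=1}^K\lambda_kq_k\in\cQ_K$ with $\dist(w^*,q)\leq\opt_K+\eta$. We first show that truncating it at $\Lambda\nu$ hardly reduces its overlap with the target.

\begin{lemma}\label{lem:cover}
If $E_0$ holds, then $\sum_x\min(w^*(x),q(x),\Lambda\nu(x))\geq1-\dist(w^*,q)-\eta$.
\end{lemma}
\begin{proof}
The sets $B_{j-1}\setminus B_j$ are disjoint and $J\theta>1$. Hence there is a $j$ such that $w^*(B_{j-1}\setminus B_j)<\theta$. Let $f:=\sqrt{w^*}\cdot\mathbf 1_{B_{j-1}}$. By the definition of $B_j$ and the Cauchy--Schwarz inequality,
\[
|\ip{f}{h_j}|\leq\sum_{B_j}\sqrt{w^*}\,|h_j|+\sum_{B_{j-1}\setminus B_j}\sqrt{w^*}\,|h_j|\leq\sqrt\theta+\sqrt\theta=\gamma_1/2.
\]
By Lemma~\ref{lem:power} with $s=0$, each $\sqrt{q_k}$ is a unit vector of cut rank at most $K$. Lemma~\ref{lem:sweep} thus gives $\ip{f}{\sqrt{q_k}}\leq\gamma_1$. Since $B_J\subseteq B_{j-1}$,
\[
\sum_{B_J}\min(w^*,q)\leq\sum_k\sum_{B_J}\sqrt{w^*\lambda_kq_k}\leq\gamma_1\sum_k\sqrt{\lambda_k}\leq\gamma_1\sqrt K=\eta.
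\]
If $x\notin B_J$, then $w^*(x)\leq\max_l|h_l(x)|^2/\theta\leq\Lambda\nu(x)$, so the truncation has no effect at $x$. The lemma follows, since $\sum_x\min(w^*(x),q(x))=1-\dist(w^*,q)$.
\end{proof}

The ratio $q/\nu$ can be exponentially large, because $q$ may place weight where the target has none. We therefore compare the algorithm with
\[
g^*:=\sum_{k=1}^K\min(\lambda_kq_k/\nu,\Lambda).
\]
Each component is truncated separately, since Lemma~\ref{lem:power} applies to the components and not to their sum. We have $g^*\geq0$ and $\E_\nu[g^*]\leq1$. At a point where some component is truncated, both $g^*$ and $q/\nu$ are at least $\Lambda\geq\rho$. Hence $\min(\rho,g^*)=\min(\rho,q/\nu)$, and under $E_0$ Lemma~\ref{lem:cover} gives
\begin{equation}\label{eq:gstar}
\E_\nu[\min(\rho,g^*)]\geq1-\dist(w^*,q)-\eta.
\end{equation}

The next lemma is the central step. It shows that the explicit function $-v/\beta$ is almost as good a descent direction as the unknown function $g^*$.

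\begin{lemma}\label{lem:direction}
With a probability at least $1-\delta$, the event $E_0$ holds and in each of the $N$ iterations,
\begin{equation}\label{eq:direction}
\E_\nu[\nabla_g\cdot(-v/\beta)]\leq\E_\nu[\nabla_g\cdot g^*]+2\eta.
\end{equation}
\end{lemma}
\begin{proof}
Fix an iteration. We always have $|D|\leq1$. Under $E_0$, Eq.~(\ref{eq:H}) gives $|D-\nabla_g|\leq\beta$.

\textbf{Claim 1}: Under $E_0$, Eq.~(\ref{eq:direction}) holds if a candidate is selected, or if $|\E_\nu[Dg^*]|\leq\eta$.

\textbf{Proof of Claim 1}: A selected candidate has $\E_\nu[Dv]\geq2\beta$ and $|v|\leq1$, hence $\E_\nu[\nabla_gv]\geq\beta$. The left-hand side of Eq.~(\ref{eq:direction}) is then at most $-1$, while $\E_\nu[\nabla_gg^*]\geq-\E_\nu[g^*]\geq-1$. If no candidate is selected and $|\E_\nu[Dg^*]|\leq\eta$, then the left-hand side is zero, and the right-hand side is at least $-\eta-\beta+2\eta\geq0$.

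It remains to consider the case $|\E_\nu[Dg^*]|>\eta$. Let $q_k':=\lambda_kq_k/\Lambda$. This function has width $K$ and $\|q_k'\|_1\leq1$. Since
\[
\E_\nu[Dg^*]=\Lambda\sum_k\sum_xD(x)\min(\nu(x),q_k'(x)),
\]
there is a $k$ for which the inner sum has an absolute value at least $\gamma_2$. By Lemma~\ref{lem:power}, this sum equals $\E_{s\sim\sigma}[\ip{D\phi_s(\nu)}{\phi_s(q_k')}]$. Call $s$ \emph{good} if $|\ip{D\phi_s(\nu)}{\phi_s(q_k')}|\geq\gamma_2/2$. Both vectors have norm at most $1$, so a random $s$ is good with a probability at least $\gamma_2/2$. Conditioned on $\nu$ and $D$, the probability that none of the $R$ draws is good is at most $e^{-R\gamma_2/2}\leq\delta/(2N)$.

\textbf{Claim 2}: Under $E_0$, if a good $s$ is drawn then a candidate is selected.

\textbf{Proof of Claim 2}: The function $\phi_s(q_k')$ has cut rank at most $K$ by Lemma~\ref{lem:power}. Hence, by Lemma~\ref{lem:sweep},
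\[
|\E_\nu[D\zeta]|=|\ip{D\phi_s(\nu)}{h}|\geq\gamma_2/4.
\]
In addition, $\E_\nu[|\zeta|^2]\leq\|h\|^2=1$. Let $c:=\gamma_2/3$. For one of the four values of $\omega$, the function $Y:=c\,\mathrm{Re}(\omega\zeta)$ satisfies
\[
\E_\nu[DY]\geq\frac{c\gamma_2}{4\sqrt2}\geq\frac{c^2}{2}\qquad\text{and}\qquad\E_\nu[Y^2]\leq c^2.
\]
The candidate $v=\clip_{[-1,1]}(Y)$ has $|Y-v|=(|Y|-1)_+\leq Y^2/4$. Therefore $\E_\nu[Dv]\geq c^2/4=4\beta$, and its estimate is at least $3\beta$. This proves Claim 2.

A union bound over the $N$ iterations and the complement of $E_0$ completes the proof.
\end{proof}

Given this lemma, the bound on the loss follows from the usual Frank--Wolfe argument.

\begin{lemma}\label{lem:descent}
If Eq.~(\ref{eq:direction}) holds in all iterations, then the final $g$ satisfies $\cL(g)\leq\cL(g^*)+4\eta$.
\end{lemma}
\begin{proof}
By induction, $|g|\leq1/\beta$ at all times. An iteration replaces $g$ by $g+\alpha u$, where $u:=-v/\beta-g$ and $|u|\leq2/\beta$. By Eq.~(\ref{eq:H}), the second derivative of $\cL$ in the direction $u$ is at most $(\E_\nu[u^2]+\E_\nu[u]^2)/(4\eta)\leq2/(\eta\beta^2)$. Since $\alpha=\eta^2\beta^2$, Taylor's theorem gives
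\[
\cL(g+\alpha u)\leq\cL(g)+\alpha\E_\nu[\nabla_gu]+\alpha\eta.
\]
By Eq.~(\ref{eq:direction}) and the convexity of $\cL$,
\[
\E_\nu[\nabla_gu]\leq\E_\nu[\nabla_g(g^*-g)]+2\eta\leq\cL(g^*)-\cL(g)+2\eta.
\]
Thus, if $e_n$ is the value of $\cL(g)-\cL(g^*)-3\eta$ after $n$ iterations, then $e_{n+1}\leq(1-\alpha)e_n$. We have $e_0\leq\cL(0)\leq\E_\nu[\rho]+2\eta\leq2$. Hence $e_N\leq2\exp(-\alpha N)\leq\eta$.
\end{proof}

The function $g$ may be negative, and it is not normalized. The second term in Eq.~(\ref{eq:loss}) allows correcting this without losing a constant factor.

\begin{lemma}\label{lem:round}
The output of \algname\ satisfies $\dist(w^*,\hat w)\leq1-\E_\nu[\rho]+\cL(g)+\eta$.
\end{lemma}
\begin{proof}
Let $Z:=\E_\nu[\bar g]$. Since $\nu\rho\leq w^*$,
\[
\dist(w^*,\hat w)\leq1-\E_\nu[\min(\rho,\bar g/Z)]=1-\E_\nu[\rho]+\E_\nu[(\rho-\bar g/Z)_+].
\]
Since $\E_\nu[(\bar g-\bar g/Z)_+]=(Z-1)_+$, the last term is at most $\E_\nu[(\rho-\bar g)_+]+(Z-1)_+$. Next, recall that $0\leq\rho\leq\Lambda$. Checking the cases $g<0$, $0\leq g\leq\Lambda$ and $g>\Lambda$ gives the pointwise inequalities
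\[
(\rho-\bar g)_+\leq(\rho-g)_+-g_-\qquad\text{and}\qquad\bar g\leq g+g_-+\eta.
\]
The second one implies $(Z-1)_+\leq(\E_\nu[g]-1)_++\E_\nu[g_-]+\eta$. Adding the expectation of the first one, the terms $\E_\nu[g_-]$ cancel, and
\[
\E_\nu[(\rho-\bar g)_+]+(Z-1)_+\leq\E_\nu[(\rho-g)_+]+(\E_\nu[g]-1)_++\eta\leq\cL(g)+\eta.\qedhere
\]
\end{proof}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that the event of Lemma~\ref{lem:direction} holds. By Eq.~(\ref{eq:H}) and $\E_\nu[g^*]\leq1$, we have $\cL(g^*)\leq\E_\nu[(\rho-g^*)_+]+2\eta$. Combining this with Lemma~\ref{lem:descent}, Lemma~\ref{lem:round} and Eq.~(\ref{eq:gstar}),
\begin{align*}
\dist(w^*,\hat w)&\leq1-\E_\nu[\rho]+\E_\nu[(\rho-g^*)_+]+7\eta\\
&=1-\E_\nu[\min(\rho,g^*)]+7\eta\leq\dist(w^*,q)+8\eta\leq\opt_K+\epsilon.
\end{align*}

We turn to the resources. The quantities $J,\Lambda,N,1/\gamma_1,1/\gamma_2,1/\beta$ are polynomial in $K$ and $1/\epsilon$, and $R$ has an additional factor of $O(\log(2/\delta))$. The output of \sweep\ is a list of matrices that does not refer to its input, so the calls are not nested. The distribution $\nu$ is described by $J$ such outputs. A candidate is described by $\nu$, one more output, and the numbers $s,\omega$. The function $g$ is a linear combination of at most $N$ candidates. All of these are therefore explicit, with descriptions of size $\poly(d,K,1/\epsilon)$.

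Membership in $B_j$, and a value of $D$, are each computed from explicit functions and one basic weight query. The estimated means are of functions bounded by $1/\beta$, so polynomially many samples from $\nu$ suffice by Hoeffding's inequality. Together with Lemma~\ref{lem:sweep}, this proves the second claim. Lastly, to sample from $\hat w$, draw $x\sim\nu$ and accept it with probability $\bar g(x)/\Lambda$. The expected number of trials is at most $\Lambda/\eta$.
\end{proof}

\section{Applications}\label{sec:apps}

We now state the consequences for standard model classes. A \emph{deterministic source} with $K$ states emits one bit at a time, from a fixed initial state. The distribution of the bit depends on the time and on the current state. The next state is a function of the time, the current state and the emitted bit. A \emph{$K$-box histogram} is a distribution on a grid that is constant on each part of a partition into $K$ axis-parallel boxes.

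\begin{corollary}\label{cor:classes}
For each of the following classes and every target, a distribution within distance $\opt+\epsilon$ of the target can be found with a probability at least $0.99$, where $\opt$ is the distance of the target from the class.
\begin{enumerate}
\item Decision tree distributions with $K$ leaves on $\{0,1\}^d$, in time $\poly(d,K,1/\epsilon)$.
\item $K$-box histograms on $\{0,\ldots,2^b-1\}^m$, in time $\poly(m,b,K,1/\epsilon)$.
\item Mixtures of $K$ deterministic sources with $K$ states, in time $\poly(d,K,1/\epsilon)$.
\item Mixtures of $K$ product distributions, or of $K$ Markov chains, on $\Sigma^m$, in time $\poly(m,|\Sigma|,K,1/\epsilon)$.
\item Distributions of cut rank at most $K$ on $\{0,1\}^d$, which include all hidden Markov models with $K$ states, in time $(2d/\epsilon)^{O(K)}$.
\end{enumerate}
\end{corollary}

The proof is given in Appendix~\ref{app:classes}. The setting of \citet{BS21}, with an arbitrary data set and a given tree of depth $L$, is a special case of item~2. Indeed, numbering the leaves from left to right turns every pruning into a partition into intervals, and a random example costs at most $L$ higher-order queries. Thus $\poly(L,K,1/\epsilon)$ queries match the error of the best pruning up to $\epsilon$, with no assumption on the split quality.

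Since \algname\ tolerates an arbitrary target, it does not need exact weights either. A \emph{conditional sample} is a draw from $w^*$ conditioned on a given prefix of positive weight. This is the oracle of \citet{LM25}, and it is weaker than the subcube oracle of \citet{BLMT23}. The following is proved in Appendix~\ref{app:cond}.

\begin{corollary}\label{cor:cond}
The guarantees of Theorem~\ref{thm:main} can be obtained with conditional samples as the only access to $w^*$.
\end{corollary}

\section{Conclusions}

We showed that weight queries on one fixed tree suffice to match, in polynomial time, the best decision tree distribution, histogram or mixture of products for an arbitrary target. The polynomial in our bound has a large degree, and we did not attempt to make the algorithm practical. Two further questions are not settled here. The first is whether general hidden Markov models can be learned agnostically in time polynomial in the number of states; Lemma~\ref{lem:power} does not apply to them, since their rank-one terms may overlap at every cut. The second is how much of the guarantee survives when the output is required to be a small mixture of products.

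\appendix

\section{Proof of Corollary~\ref{cor:classes}}\label{app:classes}

\begin{proof}
Each item follows from Theorem~\ref{thm:main} and a bound on the width. Item~1 was shown in Section~\ref{sec:setting}.

For item~2, write the coordinates in binary one after the other, with the most significant bit first. Consider one box and one cut. The cut passes through at most one coordinate, in which the box is an interval. The rows that meet the box fall into at most three groups: the bits read of this coordinate agree with the left endpoint, agree with the right endpoint, or lie strictly between the two. All the rows in a group are equal. Hence the indicator of a box has width $3$, and a $K$-box histogram has width $3K$.

For item~3, group the prefixes of length $t$ by the state to which they lead. The rows in a group are proportional, so a deterministic source with $K$ states has width $K$.

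For item~4, encode the symbols in binary. A Markov chain, and in particular a product distribution, becomes a deterministic source whose state consists of the previous symbol and of the bits emitted so far for the current symbol. It has $O(|\Sigma|^2)$ states. Strings that encode no sequence have target weight zero, so moving any output weight from them to a valid sequence does not increase the distance.

For item~5, it suffices to show that a distribution $q$ of cut rank at most $K$ is within distance $\epsilon/2$ of a deterministic source with $(1+2d/\epsilon)^K$ states. Let $\gamma:=\epsilon/d$. Let $A_t$ be the set of conditional distributions under $q$ of the last $d-t$ bits, given a prefix of positive probability. These are $\ell_1$ unit vectors in a space of dimension at most $K$. By the standard volume argument, a maximal $\gamma$-separated subset $A_t'\subseteq A_t$ has at most $(1+2/\gamma)^K$ elements.

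The states of the source at time $t$ are the elements of $A_t'$, and it starts at $q$. In state $p$, it emits a bit $b$ with the distribution of the first bit of $p$. It then moves to an element of $A_{t+1}'$ within $\ell_1$ distance $\gamma$ of $p(\cdot\mid b)\in A_{t+1}$. By backward induction and the triangle inequality, the distribution generated from $p\in A_t'$ is within $\ell_1$ distance $(d-t)\gamma$ of $p$. For $t=0$, this is a total variation distance of at most $\epsilon/2$.
\end{proof}

\section{Proof of Corollary~\ref{cor:cond}}\label{app:cond}

\begin{proof}
For each prefix $y$ of length less than $d$ and of positive weight, let $p_y$ be the conditional probability that the next bit is $1$. Let $\hat p_y$ be the frequency of this event in $n$ conditional samples. The values $\hat p_y$ define a distribution $w'$, which never reaches a prefix of weight zero. We draw the samples for $y$ when $\hat p_y$ is first needed, and store the result. This answers the weight queries of $w'$ exactly, with at most $dn$ conditional samples per query. It is equivalent to drawing all of $w'$ before the run.

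Coupling the two distributions bit by bit gives $\dist(w^*,w')\leq\sum_yw^*(y)|\hat p_y-p_y|$, where $w^*(y)$ is the weight of the prefix and $\sum_yw^*(y)=d$. Call $y$ bad if $|\hat p_y-p_y|>\epsilon/(6d)$. For $n=O((d/\epsilon)^2\log(2d/(\epsilon\delta)))$, Hoeffding's inequality shows that each $y$ is bad with a probability at most $\epsilon\delta/(12d)$. By Markov's inequality, with a probability at least $1-\delta/2$ the bad prefixes have a total weight of at most $\epsilon/6$. In this case $\dist(w^*,w')\leq\epsilon/3$.

Run \algname\ on $w'$ with accuracy $\epsilon/3$ and confidence $\delta/2$. The distance of $w'$ from $\cQ_K$ is at most $\opt_K+\epsilon/3$, so the triangle inequality gives $\dist(w^*,\hat w)\leq\opt_K+\epsilon$.
\end{proof}

\end{document}
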